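\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\widetilde{\bm b}}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\hH}{\widehat{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Sharp Dimension and Sparsity Conditions for the Refined De-biased Lasso in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The refined de-biased lasso of Xia, Nan and Li corrects a lasso fit of a generalized linear model with the exact inverse of the sample Hessian. With $n$ observations, $p$ covariates, $s$ signals and tuning parameter $\lambda$, its asymptotic normality is known when $p^2/n\to0$ and $\sqrt{np}\,s\lambda^2\to0$. We show that the same estimator, with the same standard error and no sample splitting, is valid over a much larger range. Under the original regularity conditions, $p$ may be of order $n/\log n$, and the factor $\sqrt p$ is replaced by $\min\{\sqrt s,L\sqrt{\log L}\}$, where $L$ is the sub-Gaussian constant of the covariates. For a broad class of sub-Gaussian designs of full rank, $\sqrt n\,s\lambda^2\to0$ suffices for every $p<n$. When $p/n$ stays below one, all but a vanishing fraction of any $N$ orthonormal contrasts are asymptotically normal if $\sqrt{n/N}\,s\lambda^2\to0$. With suitable tuning, this covers almost all non-zero coefficients whenever $s=o(n)$. Logistic examples show that both sparsity conditions, including the dependence on $L$, are sharp for conventional tuning and $p/n$ bounded away from one.
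\end{abstract}

\section{Introduction}

Studies of candidate genes often lead to regression models with fewer covariates than subjects, but not many fewer. In the lung cancer data of \citet{xia2020}, for example, a logistic model with 107 covariates is fitted to 297 non-smokers, and confidence intervals are wanted for the joint effects. At such ratios the maximum likelihood estimator (MLE) is biased and may not exist \citep{sur2019,candes2020}. The lasso \citep{tibshirani1996} is stable, but its shrinkage has to be removed before intervals can be formed.

De-biasing serves this purpose \citep{zhang2014,vdg2014,javanmard2014}. In generalized linear models (GLMs), its usual theory assumes a sparse inverse information matrix \citep{vdg2014,ning2017,liang2025}. \citet{xia2020} argued that this assumption is hard to justify, and proposed to invert the sample Hessian exactly when $p<n$. Their Theorem~1 gives a normal limit for every studentized linear contrast provided that
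\begin{equation}\label{eq:old}
L_p^4\,\frac{p^2\log p}{n}\to0,\qquad \sqrt{p\log p}\,s_0\lambda\to0,\qquad \sqrt{np}\,s_0\lambda^2\to0 .
\end{equation}
Here $s_0$ counts the non-zero coefficients, and $L_p$ is a sub-Gaussian norm that can be of order $\sqrt p$. The journal version \citep{xia2023} assumes sub-Gaussian covariates, $p^2/n\to0$ and $s_0\log p\,\sqrt{p/n}\to0$. We know of no weaker conditions for this estimator. They do not account for its good performance in the simulations of those papers, where $p=400$ and $n=1000$.

Other work reaches larger $p$ with different estimators. One line re-weights the score so that only the unweighted Gram matrix needs an approximate inverse \citep{guo2021,cai2023}. It allows $p>n$, but gives up the likelihood weights, assumes sub-Gaussian covariates, and needs $s_0$ below $\sqrt n/\log p$ by further logarithmic factors; see the survey of \citet{cgx2023}. Another line selects a submodel on part of the sample and inverts its Hessian on the rest \citep{vazquez2023}. A third line passes the $\sqrt n$ sparsity level by exploiting Gaussian covariates, often with conclusions that hold for most directions \citep{javanmard2018,bellec2023,bellec2022}.

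We ask for which $(n,p,s_0)$ the refined de-biased lasso itself is valid. Theorem~\ref{thm:main} replaces the first condition in \eqref{eq:old} by $p\log p\le cn$ under the original assumptions, and by $p<n$ for a broad class of sub-Gaussian designs. For that class the sparsity requirement becomes $s_0\log(ep/s_0)=o(\sqrt n)$ under suitable tuning. Theorem~\ref{thm:many} goes past this level: most contrasts in any orthonormal family remain asymptotically normal, without Gaussian covariates and without knowledge or sparsity of their covariance. Theorem~\ref{thm:sharp} gives matching counterexamples. The main difficulty is that the Hessian depends on the responses through the lasso, and is not consistent for its expectation when $p$ is proportional to $n$. We therefore compare it with the sample Hessian at the true parameter, and never with its expectation.

Section~2 sets up the model and the estimator. Section~3 treats a single arbitrary contrast. Section~4 treats families of contrasts and the necessity of the conditions, and Section~5 lists what remains open. All proofs are in the Appendix.

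\section{Background}

\subsection{Notation}

We write $\|\cdot\|_q$ for vector $\ell_q$ norms, $\|\cdot\|_0$ for the support size, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The positive semidefinite order is $\preceq$, and $\Phi$ is the standard normal distribution function. Throughout, $d=p+1\le n$ and $d\to\infty$. Positive constants $c,C$ depend only on the constants in the assumptions and may change between lines. ``With high probability'' means with probability tending to one.

\subsection{Generalized linear models}

The observations $(y_i,x_i)$, $i\le n$, are independent copies of $(y,x)$, where $x=(1,\widetilde x^T)^T\in\R^d$. The matrix $X$ has rows $x_i^T$. Given $x$, the response has density $\exp\{y\,x^T\xi^0-b(x^T\xi^0)\}$ with respect to a measure $\nu$, where $\xi^0=(\beta_0^0,\beta^{0T})^T$. The errors $\eps_i=y_i-b'(x_i^T\xi^0)$ have conditional mean zero and conditional variance $w_i=b''(x_i^T\xi^0)$. For $\delta\in\R^d$, put
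\[
W(\delta)=\diag\{b''(x_i^T\xi^0+x_i^T\delta)\},\qquad H(\delta)=X^TW(\delta)X,\qquad W=W(0),\qquad H=H(0).
\]
Let $S$ consist of the intercept and the support of $\beta^0$, and let $s=|S|$. Thus $s_0\le s\le s_0+1$.

\subsection{Refined de-biased lasso}

The lasso $\widehat\xi$ minimizes $n^{-1}\sum_i\{b(x_i^T\xi)-y_ix_i^T\xi\}+\lambda\|\beta\|_1$ over $\xi=(\beta_0,\beta^T)^T$. We take a non-random
\begin{equation}\label{eq:lambda}
\lambda\ge A_0\sqrt{\ell/n},\qquad \ell=\log(ed/s),
\end{equation}
where $A_0\ge1$ is a large constant. This includes the conventional choice of order $\sqrt{\log d/n}$, and also the smaller values studied in linear models by \citet{blt2018}.

Write $\hd=\widehat\xi-\xi^0$ and $\hH=H(\hd)$. The estimator and the studentized statistic of \citet{xia2020} are
\[
\tb=\widehat\xi+\hH^{-1}\sum_{i=1}^nx_i\{y_i-b'(x_i^T\widehat\xi)\},\qquad
T(\alpha)=\frac{\alpha^T(\tb-\xi^0)}{\widehat\sigma(\alpha)},\qquad \widehat\sigma^2(\alpha)=\alpha^T\hH^{-1}\alpha .
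\]
Their matrix $\widetilde\Theta$ is $n\hH^{-1}$. A statistic is set to zero when it is undefined. Direct substitution gives
\begin{equation}\label{eq:decomp}
\tb-\xi^0=\hH^{-1}X^T\eps+\hH^{-1}X^TR,\qquad
R_i=b'(x_i^T\xi^0)-b'(x_i^T\widehat\xi)+b''(x_i^T\widehat\xi)\,x_i^T\hd .
\end{equation}
We compare $T(\alpha)$ with the oracle statistic
\[
T^*(\alpha)=\alpha^TH^{-1}X^T\eps/\sigma(\alpha),\qquad \sigma^2(\alpha)=\alpha^TH^{-1}\alpha,
\]
which has mean zero and variance one given any $X$ of full rank.

\section{The ``large $p$, few signals'' scenario}

Let $L$ be the smallest number not less than $e$ such that $\E\exp\{(u^Tx)^2/L^2\}\le2$ for all unit vectors $u$. It may grow with $n$. Define
\[
\kappa=\min\{\sqrt s,\ L\sqrt{\log L}\}.
\]
We use the following assumptions, in which $K$ is a constant.
\begin{itemize}
\item[(A1)] The measure $\nu$ is fixed, has bounded support, and is not a point mass.
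\item[(A2)] The eigenvalues of $\E xx^T$ lie in $[1/K,K]$, and $\|\xi^0\|_2\le K$.
\item[(A3)] $\|x\|_\infty\le K$ and $|x^T\xi^0|\le K$ almost surely.
\item[(A4)] There is a constant $c_0>0$ such that, for every fixed $\gamma>0$,
\[
n\sup_{0\preceq M\preceq I}\PP\bigl(x^TMx<c_0\tr M-\gamma n\bigr)\to0 .
\]
\end{itemize}

For a given exponential family, (A1)--(A3) follow from conditions (C1)--(C5) of \citet{xia2020}. In particular, their (C3) bounds $|y-b'(x^T\xi^0)|$ over the whole range of $y$, which forces a bounded response. Under their conditions $L$ and $L_p$ have the same order.

Assumption (A4) is needed only when $p/n$ is not small. It is a one-sided version of a condition on quadratic forms that is familiar in random matrix theory \citep{bai2008}. It holds if $x=m+B\zeta$, where $\zeta$ has independent, standardized, uniformly sub-Gaussian entries, $\|B\|\le C$, and all but $o(n)$ eigenvalues of $BB^T$ are at least $c_0$. To see this, let $\Pi$ project onto the orthogonal complement of $M^{1/2}m$. Then $x^TMx\ge\|\Pi M^{1/2}B\zeta\|_2^2$, and the right side has mean at least $c_0\tr M-o(n)$. By the Hanson--Wright inequality \citep{rudelson2013}, it deviates from its mean by $\gamma n/2$ with exponentially small probability. By conditioning, $(m,B)$ may be random and independent of $\zeta$. Gaussian vectors, stable autoregressions with sub-Gaussian innovations, and mixtures of such populations are therefore included.

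We consider four conditions on the dimension.
\begin{itemize}
\item[(D1)] $d\log d\le c_1n$.
\item[(D2)] $L\le K$ and $d\le c_1n$.
\item[(D3)] $L\le K$, (A4) holds, and $\limsup d/n<1$.
\item[(D4)] $L\le K$, (A4) holds, and $X$ has rank $d$ with high probability.
\end{itemize}
The small constant $c_1$ and the constant $A_0$ in \eqref{eq:lambda} depend only on $K$ and $\nu$. Condition (D4) permits every $p<n$, and its rank requirement is automatic if $\widetilde x$ has a density.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), \eqref{eq:lambda}, any one of (D1)--(D4), and
\begin{equation}\label{eq:main}
\kappa\sqrt n\,s\lambda^2\to0 .
\end{equation}
Then $\tb$ is well defined with high probability. For all non-random unit vectors $\alpha_n\in\R^d$, we have $\widehat\sigma(\alpha_n)/\sigma(\alpha_n)\to1$ in probability, and
\[
T(\alpha_n)=T^*(\alpha_n)+\OP(\kappa\sqrt n\,s\lambda^2),\qquad T(\alpha_n)\overset{d}{\to}N(0,1).
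\]
\end{theorem}

Hence the interval $\alpha_n^T\tb\pm\Phi^{-1}(1-a/2)\,\widehat\sigma(\alpha_n)$ covers $\alpha_n^T\xi^0$ with probability tending to $1-a$.

\begin{remark}
The first condition in \eqref{eq:old} implies (D1). For $s_0\ge1$ the third implies \eqref{eq:main}, because $\kappa\le\sqrt d$. The lasso error bound used by \citet{xia2020} already presupposes \eqref{eq:lambda}, so Theorem~\ref{thm:main} contains their theorem. The table compares the requirements at the smallest $\lambda$ that each result allows.
\begin{center}\small
\begin{tabular}{llll}
\hline
Design & Result & Dimension & Sparsity\\ \hline
(A1)--(A3) only & \citet{xia2020} & $p^4\log p=o(n)$ & $s\log p=o(\sqrt{n/p})$\\
 & Theorem~\ref{thm:main} & $p\log p\le cn$ & $s^{3/2}\ell=o(\sqrt n)$\\
Also $L$ bounded & \citet{xia2023} & $p^2=o(n)$ & $s\log p=o(\sqrt{n/p})$\\
 & Theorem~\ref{thm:main} & $p\le cn$; $p<n$ in (D4) & $s\ell=o(\sqrt n)$\\ \hline
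\end{tabular}
\end{center}
The replacement of $\log p$ by $\ell$ settles a point left open in the concluding section of \citet{xia2023}.
\end{remark}

\begin{remark}
The variance $\sigma^2(\alpha)$ is the Cram\'er--Rao bound of the full $d$-parameter model given $X$. If $L$ is bounded and $p=o(n)$, then $n\sigma^2(\alpha)$ is equivalent to $\alpha^T(\E H/n)^{-1}\alpha$, by fact (F2) in the Appendix. The proof uses the lasso only through the rates $\|\hd\|_1=\OP(s\lambda)$ and $\|\hd\|_2=\OP(\sqrt s\lambda)$. Any initial estimator with these rates may be used, even one computed from the same data.
\end{remark}

\section{The ``large $p$, many signals'' scenario}

\subsection{Theoretical results}

When \eqref{eq:main} fails, some contrasts can be biased. The next theorem shows that they are rare within any orthonormal family. It does not assume (A3), so it also covers logistic regression with Gaussian covariates of unknown, well-conditioned covariance.

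\begin{theorem}\label{thm:many}
Assume (A1), (A2), \eqref{eq:lambda}, and either (D2) or (D3). Let $\alpha_1,\dots,\alpha_N\in\R^d$ be non-random and orthonormal, where $1\le N\le d$ may depend on $n$. If
\begin{equation}\label{eq:many}
\sqrt{n/N}\,s\lambda^2\to0,
\end{equation}
then $N^{-1}\sum_j\{T(\alpha_j)-T^*(\alpha_j)\}^2=\oP(1)$ and
\[
\frac1N\sum_{j=1}^N\sup_t\bigl|\PP\{T(\alpha_j)\le t\}-\Phi(t)\bigr|\to0 .
\]
\end{theorem}

\begin{remark}
The case $N=1$ gives the normal limit for every contrast without bounded covariates. Next, take the coordinate vectors indexed by $S$, and let $\lambda=A_0\sqrt{\ell/n}$. The left side of \eqref{eq:many} is then at most $C\sqrt{s/n}\log(en/s)$. So $s=o(n)$ is enough for asymptotically correct coverage of all but $o(s)$ of the non-zero coefficients, and likewise of all but $o(p)$ of all coefficients. With the conventional tuning, which does not depend on $s$, the condition $s\log^2d=o(n)$ is enough.
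\end{remark}

\subsection{On the necessity of the rate conditions}

\begin{theorem}\label{thm:sharp}
Let sequences $2\le s\le d$, $1\le N\le p$, $\bar L\ge e$ and $\lambda\ge A_0\sqrt{\log(ed)/n}$ be given, and put $\bar\kappa=\min\{\sqrt s,\bar L\sqrt{\log\bar L}\}$. Suppose that either
\begin{itemize}
\item[(i)] $N=1$ and (D1) holds with the constant $c_1$ for $K=5$; or
\item[(ii)] $\bar L$ is bounded and $\limsup d/n<1$.
\end{itemize}
If $\liminf\bar\kappa\sqrt{n/N}\,s\lambda^2>0$, then there are logistic models satisfying (A1)--(A4), with $\E xx^T=I$, $|S|=s$ and $L\le C\bar L$, and orthonormal vectors $\alpha_1,\dots,\alpha_N$, such that
\[
\liminf_{n\to\infty}\ \min_{j\le N}\ \sup_t\bigl|\PP\{T(\alpha_j)\le t\}-\Phi(t)\bigr|>0 .
\]
If $N=1$ and $\bar\kappa\sqrt n\,s\lambda^2\to\infty$, the coverage probability tends to zero.
\end{theorem}

Case (i) shows that \eqref{eq:main} cannot be weakened at any value of $L$, not even by the factor $\sqrt{\log L}$. Case (ii) shows that \eqref{eq:many} cannot be weakened at any $N\le p$.

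\begin{remark}
The order in (D1) is also best possible under (A1)--(A3). Let $d$ be a power of two, let $\xi^0=0$, and let $x$ be uniform on the rows of a Hadamard matrix whose first column consists of ones. Then $\E xx^T=I$, and the Hessian is singular unless every row is observed. By the coupon collector theorem, it is singular with high probability when $n\le\frac12d\log d$. Similarly, (A4) cannot be deleted from (D3). If $\widetilde x$ is zero with probability $1/2$ and a vector of independent signs otherwise, then $L$ is bounded, but $X$ has rank at most $n/2+\oP(n)$.
\end{remark}

\section{Discussion}

The restriction $p^2\ll n$ is not a property of the refined de-biased lasso. For well-spread covariates the method can be used whenever the Hessian is invertible. This includes ratios $p/n>1/2$, where the logistic MLE with Gaussian covariates does not exist \citep{candes2020}. What limits the method is the squared error $s\lambda^2$ of the initial fit, and this limit is felt in only a few directions.

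Some questions remain. Theorem~\ref{thm:sharp} concerns this estimator with conventional tuning and is not a minimax lower bound. It does not cover $p/n\to1$, where the intervals widen and \eqref{eq:main} may be stronger than necessary. When $p$ is proportional to $n$, we do not claim that the intervals are the shortest possible in the sparse model. Finally, (A1) excludes Poisson responses, as do the assumptions of \citet{xia2020}.

\appendix
\section*{Appendix: Lemmas and Proofs}

Put $r=\sqrt s\lambda$ and $\|u\|_*=\max\{\|u\|_2,\|u\|_1/\sqrt s\}$. By \eqref{eq:lambda},
\begin{equation}\label{eq:basic}
\log d\le s\ell\le\min(d,nr^2),\qquad s\sqrt{\ell/n}\le s\lambda\le\sqrt n\,r^2 .
\end{equation}
Thus $s\lambda\to0$ in Theorem~\ref{thm:main}, and $r\to0$ in both Theorems~\ref{thm:main} and~\ref{thm:many}.

Let $K_1$ be the diameter of the support of $\nu$. For a natural parameter $a\in\R$ and complex $|z|\le1/(2K_1)$, we have $|\E_ae^{z(y-b'(a))}-1|\le e^{1/2}-3/2<1/2$. Hence $b(a+z)-b(a)-zb'(a)$ extends holomorphically to this disc and is bounded there by one. Cauchy's estimate gives
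\begin{equation}\label{eq:cauchy}
\sup_a|b^{(k)}(a)|\le k!\,(2K_1)^k\qquad(k\ge2).
\end{equation}
Also, $b''$ is bounded away from zero on compact sets. Define
\[
\Psi(\delta)=\sum_{i=1}^n\min\{(x_i^T\delta)^2,(x_i^T\delta)^4\}.
\]
Since $b''$ and $b'''$ are bounded,
\begin{equation}\label{eq:psi}
\|R\|_2^2\le C\Psi(\hd),\qquad \sum_i\{W_{ii}(\delta)-W_{ii}(\delta')\}^4\le C\Psi(\delta-\delta').
\end{equation}

We use four standard facts.
\begin{itemize}
\item[(F1)] Given $X$, Hoeffding's lemma yields $\E e^{u^T\eps}\le e^{C\|u\|_2^2}$. Consequently, for a matrix $M$ determined by $X$, we have $\|M\eps\|_2\le C(\|M\|_F+\sqrt t\,\|M\|)$ with conditional probability at least $1-e^{-t}$ \citep{hsu2012}.

\item[(F2)] Let $z_1,\dots,z_m\in\R^k$ be i.i.d.\ with bounded sub-Gaussian constant. With probability at least $1-2e^{-t}$,
\[
\Bigl\|\sum_iz_iz_i^T-m\E z_1z_1^T\Bigr\|\le C\{\sqrt{m(k+t)}+k+t\}
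\]
\citep[Theorem 5.39 and Remark 5.40]{vershynin2010}.

\item[(F3)] Let $Z\in\R^{m\times k}$ have rows $z_i^T$, and let $t>0$. Put $\tau=\tr(Z^TZ+tI)^{-1}$, $\Gamma_i=(Z^TZ-z_iz_i^T+tI)^{-1}$ and $q_i=z_i^T\Gamma_iz_i$. The Sherman--Morrison--Woodbury formula gives
\[
\tau\le\tr\Gamma_i\le\tau+\frac1t,\qquad
\bigl[(I+ZZ^T/t)^{-1}\bigr]_{ii}=\frac1{1+q_i},\qquad
\sum_i\frac1{1+q_i}=m-k+t\tau .
\]

\item[(F4)] If $X$ has full rank, the Berry--Esseen theorem gives
\[
\sup_t|\PP\{T^*(\alpha)\le t\mid X\}-\Phi(t)|\le C\chi(\alpha),\qquad \chi(\alpha)=\|XH^{-1}\alpha\|_\infty/\sigma(\alpha).
\]
This is the weighted form of the criterion of \citet{huber1973} for least squares.
\end{itemize}

For a word $J=(j_1,\dots,j_k)\in\{1,\dots,d\}^k$, write $u^J=u_{j_1}\cdots u_{j_k}$.

\begin{lemma}\label{lem:tensor}
Let $G_J$, $J\in\{1,\dots,d\}^k$, be arbitrarily dependent variables with $\PP(|G_J|>t)\le2e^{-t^2/a^2}$ for all $t>0$. Then
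\[
\E\sum_J(|G_J|-a\sqrt{k\ell})_+^2\le a^2s^k,\qquad
\E\sup_{\|u\|_*\le1}\Bigl|\sum_JG_Ju^J\Bigr|\le2as^{k/2}\sqrt{k\ell}.
\]
\end{lemma}

\begin{proof}
Let $t=a\sqrt{k\ell}$. Then $\E(|G_J|-t)_+^2\le\int_0^\infty4z\,e^{-(t^2+z^2)/a^2}dz=2a^2\{s/(ed)\}^k$. Summing over $J$ proves the first bound. The second follows from the first and from
\[
\Bigl|\sum_JG_Ju^J\Bigr|\le t\|u\|_1^k+\Bigl\{\sum_J(|G_J|-t)_+^2\Bigr\}^{1/2}\|u\|_2^k .\qedhere
\]
\end{proof}

Under the conditions of Theorem~\ref{thm:main}, Hoeffding's inequality and Lemma~\ref{lem:tensor} with $k=2$ give
\begin{equation}\label{eq:gram}
\sup_{\|u\|_*\le1}\bigl|u^T(X^TX/n-\E xx^T)u\bigr|=\OP(s\sqrt{\ell/n})=\oP(1).
\end{equation}

For a set $F$ of observations, the subscript $F$ selects those rows, and the subscript $-F$ means that they are omitted.

\begin{lemma}\label{lem:eigen}
Assume (A1), (A2), and (D2) or (D3). With high probability, the following event $\mathcal E$ occurs: $\|X\|^2\le Cn$, and $H_{-F}(\delta)\succeq cnI$ for all $|F|\le cn$ and all $\|\delta\|_2\le1$.
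\end{lemma}

\begin{proof}
The bound on $\|X\|$ follows from (F2). It implies that at most $Cn(K+1)^2/M^2$ rows have $|x_i^T(\xi^0+\delta)|>M$. On the other rows the weights are bounded below. Taking $M$ to be a large constant, it suffices to find $\gamma>0$ such that, with high probability,
\begin{equation}\label{eq:robust}
X_{-F}^TX_{-F}\succeq cnI\quad\text{for all }|F|\le\gamma n .
\end{equation}
There are at most $\exp\{n\gamma\log(e/\gamma)\}$ such sets. Under (D2), apply (F2) with $t=2n\gamma\log(e/\gamma)$ and take a union bound. This proves \eqref{eq:robust} when $c_1$ and $\gamma$ are small.

Under (D3), fix $\eta>0$ with $d\le(1-3\eta)n$ for large $n$. Let $F_2$ consist of the last $\lceil\eta n\rceil$ rows and $F_1$ of the others, so that $|F_1|-d\ge\eta n$. Apply (F3) to $X_{F_1}$ with $t=\gamma n$. The matrix $t\Gamma_i$ lies between $0$ and $I$ and is independent of $x_i$. By (A4) and a union bound, $1+q_i\ge c_0\tau$ for all $i\in F_1$ with high probability. The last identity in (F3) then gives $\eta n\le n/(c_0\tau)$. Therefore $X_{F_1}^TX_{F_1}$ has at most $2t\tau\le2\gamma n/(c_0\eta)$ eigenvalues below $t$.

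For $|F|\le\gamma n$, let $E_F$ be spanned by the eigenvectors of $X_{F_1\setminus F}^TX_{F_1\setminus F}$ with eigenvalues below $t$. By interlacing, $\dim E_F\le\gamma n\{1+2/(c_0\eta)\}$. These subspaces are independent of the rows in $F_2$. Apply (F2) to the projections of those rows on $E_F$, with the same union bound as before. If $\gamma$ is small, then with high probability
\[
\|X_{F_2\setminus F}u\|_2\ge c\sqrt n\|u\|_2\quad\text{for all }u\in E_F\text{ and all }|F|\le\gamma n .
\]
Write a general $u$ as $u_1+u_2$, with $u_1\perp E_F$ and $u_2\in E_F$. The rows in $F_1$ give $\|X_{-F}u\|_2\ge\sqrt{\gamma n}\|u_1\|_2$. The rows in $F_2$ give $\|X_{-F}u\|_2\ge c\sqrt n\|u_2\|_2-C\sqrt n\|u_1\|_2$. Together these prove \eqref{eq:robust}.
\end{proof}

\begin{lemma}\label{lem:spread}
Assume the conditions of Lemma~\ref{lem:eigen}. Let $A\in\R^{d\times N}$ be non-random with orthonormal columns, and put $V=\sqrt nXH^{-1}A$ and $\omega_N=\sqrt{(N/n)\log(en/N)}$. On $\mathcal E$, outside an event of probability at most $Cn^{-2}$,
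\[
\|\diag(a)V\|\le C\bigl(n^{-1/4}\|a\|_4+\omega_N\|a\|_\infty\bigr)\quad\text{for all }a\in\R^n .
\]
\end{lemma}

\begin{proof}
Let $|F|=k\le cn$, and let $W_F$ be the corresponding diagonal block of $W$. The resolvent identity gives
\[
X_FH^{-1}A=(I-X_FH^{-1}X_F^TW_F)\,X_FH_{-F}^{-1}A .
\]
On $\mathcal E$ the first factor has bounded norm. Condition on the rows outside $F$, and suppose that $H_{-F}\succeq cnI$. Then $nX_FH_{-F}^{-1}A$ has i.i.d.\ rows with bounded sub-Gaussian constant. Apply (F2) with $t=3k\log(en/k)$. The failure probabilities, summed over all $F$, total at most $\sum_{k\le n}2(en/k)^{-2k}\le Cn^{-2}$. Hence
\[
\|V_F\|^2\le C\{N+k\log(en/k)\}/n\quad\text{for all }F\text{ with }|F|=k .
\]
For $k>cn$ this holds as well, because $\|V\|\le C$ on $\mathcal E$.

Fix any unit $u\in\R^N$. By the last display, the $N$ entries of $Vu$ largest in absolute value have $\ell_2$ norm at most $C\omega_N$. For $k>N$, the square of the $k$th largest entry is at most $C\log(en/k)/n$. Since $\sum_{k\le n}\log^2(en/k)\le Cn$, these remaining entries have $\ell_4$ norm at most $Cn^{-1/4}$. H\"older's inequality, applied to each part, finishes the proof.
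\end{proof}

The next proof splits a vector into a flat part and a peaked part, a device common in covariance estimation \citep[see, e.g.,][]{adamczak2010}.

\begin{lemma}\label{lem:fourth}
Under the conditions of Theorem~\ref{thm:main} or Theorem~\ref{thm:many}, with high probability
\[
\Psi(\delta)\le C\kappa^2\bigl(n\|\delta\|_*^4+s\ell\|\delta\|_*^2\bigr)\quad\text{for all }\delta\in\R^d .
\]
\end{lemma}

\begin{proof}
In the setting of Theorem~\ref{thm:main} with $\kappa=\sqrt s$, use $\Psi(\delta)\le K^2\|\delta\|_1^2\|X\delta\|_2^2$ and \eqref{eq:gram}.

In the remaining cases put $m=s\ell\le n$. Either $L\le K$, or $\kappa=L\sqrt{\log L}\le\sqrt s$ and \eqref{eq:main} holds. In the latter case $L^2\le m$ and $Lm\le\kappa nr^2=o(\sqrt n)$, so that $L^2m\le(Lm)^{4/3}=o(n^{2/3})$. In both cases,
\begin{equation}\label{eq:Lm}
L^2\log L\le C\kappa^2,\qquad L^2m\log^2(en/m)\le Cn .
\end{equation}

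Fix a unit $u$ and let $z=Xu$. On the event $z_i^2>4L^2\log L$ we have $z_i^4\le8L^4e^{z_i^2/(2L^2)}\le8L^2e^{z_i^2/L^2}$. Therefore
\[
\E z_i^4\le4KL^2\log L+16L^2\le C\kappa^2 .
\]
Let $z'$ be $z$ clipped at $\pm B$, where $B^2=L^2\log(en/m)$, and let $z''=z-z'$. Since $(z_i'')^2\le(z_i^2-B^2)_+$ and $|z_i'|\le B$,
\[
\E e^{(z_i'')^2/L^2}\le1+m/n,\qquad \E e^{(z_i')^4/B^4}\le1+2\E z_i^4/B^4 .
\]
By Markov's inequality and \eqref{eq:Lm}, with probability at least $1-2e^{-4m}$,
\[
\|z''\|_2^2\le5L^2m\le C\kappa^2m,\qquad \|z'\|_4^4\le2n\E z_1^4+4mB^4\le C\kappa^2n .
\]
These bounds say that $\|Xu\|_\dagger\le C$ for the norm
\[
\|z\|_\dagger=\inf_{z=z'+z''}\bigl\{(\kappa^2n)^{-1/4}\|z'\|_4+(\kappa^2m)^{-1/2}\|z''\|_2\bigr\}.
\]

Take a $1/2$-net of the unit sphere on each support of size $s$. Together these nets have at most $(5ed/s)^s\le e^{3m}$ points. Hence, with probability at least $1-2e^{-m}$, we have $\|Xu\|_\dagger\le C\|u\|_2$ for all $s$-sparse $u$. As in \citet{candes2007}, cut a general $\delta$ into blocks of $s$ entries in decreasing order of magnitude. The $\ell_2$ norms of the blocks sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt s$, so $\|X\delta\|_\dagger\le C\|\delta\|_*$. The lemma follows from $\min\{(a+a')^2,(a+a')^4\}\le16a^4+4a'^2$.
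\end{proof}

\begin{lemma}\label{lem:lasso}
Under the conditions of Theorem~\ref{thm:main} or Theorem~\ref{thm:many}, the lasso exists with high probability and $\|\hd\|_*=\OP(r)$. Under those of Theorem~\ref{thm:many}, also $\|\hd\|_0=\OP(s)$.
\end{lemma}

\begin{proof}
Let $g=X^T\eps/n$ and $Q^2=\sum_j(|g_j|-\lambda/2)_+^2$. By (A3) or (F2), the columns of $X$ have norm at most $C\sqrt n$ with high probability. For large $A_0$, (F1) and the first bound of Lemma~\ref{lem:tensor} give $Q=\OP(\sqrt{s/n})=\OP(r)$.

Let $\mathcal L(\delta)$ be the lasso objective at $\xi^0+\delta$ minus its value at $\xi^0$. We have $g^T\delta\le\lambda\|\delta\|_1/2+Q\|\delta\|_2$, and the penalty changes by at least $\lambda\|\delta\|_1-2\lambda\|\delta_S\|_1$. For a constant $M>2$, on the event $Q\le(M-2)r$ it follows that
\[
\mathcal L(\delta)\ge\mathcal B(\delta)+\tfrac\lambda2\|\delta\|_1-Mr\|\delta\|_2,\qquad
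\mathcal B(\delta)=\frac1n\int_0^1(1-t)\,\delta^TH(t\delta)\delta\,dt\ge0 .
\]
Thus $\mathcal L(\delta)\le0$ implies $\|\delta\|_*\le2M\|\delta\|_2$ and $\mathcal B(\delta)\le Mr\|\delta\|_2$.

There is $c>0$ such that, for any fixed $M$ and $M'$, with high probability $\mathcal B(\delta)\ge c\|\delta\|_2^2$ whenever $\|\delta\|_*\le2M\|\delta\|_2$ and $\|\delta\|_2\le M'r$. For Theorem~\ref{thm:many} this follows from Lemma~\ref{lem:eigen}. For Theorem~\ref{thm:main}, we have $\|X\delta\|_\infty\le2KMM's\lambda\to0$, so the weights are bounded below and \eqref{eq:gram} applies. The closed convex set $\{\mathcal L\le0\}$ therefore contains $0$ and misses the sphere $\|\delta\|_2=2Mr/c$. It lies inside this sphere, so a minimizer exists and satisfies $\|\hd\|_*\le4M^2r/c$. Since $M$ can be taken arbitrarily large, $\|\hd\|_*=\OP(r)$.

Let $\widehat S$ be the set of non-zero fitted slopes, and let $h=n^{-1}\sum_ix_i\{b'(x_i^T\widehat\xi)-b'(x_i^T\xi^0)\}$. The optimality conditions give $|g_j-h_j|=\lambda$ on $\widehat S$. Hence $\lambda|\widehat S|^{1/2}/2\le Q+\|h\|_2$. On $\mathcal E$ we have $\|h\|_2\le C\|\hd\|_2$, and so $|\widehat S|=\OP(s)$.
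\end{proof}

The following lemma removes the need for sample splitting. It involves no eigenvalue of $X^TX$, which is why Theorem~\ref{thm:main} can reach $p=n-1$.

\begin{lemma}\label{lem:series}
Assume (A1) and (A3), and let $X$ have rank $d$. If $\varrho\sqrt s\le c$, then for every $\alpha\ne0$,
\[
\E\Bigl[\sup_{\|\delta\|_*\le\varrho}\frac{|\alpha^T\{H(\delta)^{-1}-H^{-1}\}X^T\eps|}{\sigma(\alpha)}\Bigm|X\Bigr]\le C\varrho\sqrt{s\ell}.
\]
\end{lemma}

\begin{proof}
Put $Z=W^{1/2}X$, $P=ZH^{-1}Z^T$ and $v=ZH^{-1}\alpha/\sigma(\alpha)$. Then $P$ is an orthogonal projection and $\|v\|_2=1$. Let $D=W^{-1}W(\delta)-I$, so that $H(\delta)=H+Z^TDZ$ and $\|D\|\le C\|\delta\|_1<1$. The Neumann series gives
\begin{equation}\label{eq:neumann}
\frac{\alpha^T\{H(\delta)^{-1}-H^{-1}\}X^T\eps}{\sigma(\alpha)}=\sum_{q\ge1}(-1)^qv^T(DP)^qW^{-1/2}\eps .
\end{equation}
Expanding $b''$ in its Taylor series, we get $D=\sum_{k\ge1}\sum_{|J|=k}D_J\delta^J$, where
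\[
D_J=\diag\Bigl\{\frac{b^{(k+2)}(x_i^T\xi^0)}{k!\,w_i}\,x_i^J\Bigr\}.
\]
By \eqref{eq:cauchy} and (A3), $\|D_J\|\le C_1^k$ for a constant $C_1$. Substituting in \eqref{eq:neumann} and collecting terms of equal degree gives $\sum_{k\ge1}\sum_{|J|=k}G_J\delta^J$, where
\[
G_J=\sum_{(J_1,\dots,J_q)}(-1)^q\,v^TD_{J_1}P\cdots D_{J_q}P\,W^{-1/2}\eps .
\]
The sum runs over the $2^{k-1}$ ways to cut the word $J$ into consecutive non-empty words. The series converges absolutely when $2C_1\|\delta\|_1<1$, which justifies the rearrangement.

Each $G_J$ is linear in $\eps$. Its coefficient vector depends only on $X$ and has norm at most $C(2C_1)^k$. By (F1), Lemma~\ref{lem:tensor} applies conditionally with $a=C_2^k$ for a constant $C_2$. The expectation in the statement is therefore at most $\sum_{k\ge1}2(C_2\varrho\sqrt s)^k\sqrt{k\ell}$. This is at most $C\varrho\sqrt{s\ell}$ when $C_2\varrho\sqrt s\le1/2$.
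\end{proof}

\begin{lemma}\label{lem:lindeberg}
Assume (A1)--(A3) and one of (D1)--(D4). Then $X$ has rank $d$ with high probability, and $\chi(\alpha_n)=\oP(1)$ for all non-random unit vectors $\alpha_n$.
\end{lemma}

\begin{proof}
Under (D1), use the matrix Chernoff inequality \citep[Theorem 1.1]{tropp2012} with $\|x_i\|_2^2\le K^2d$ and $\E X^TX\succeq(n/K)I$. For $c_1\le1/(16K^3)$ it gives
\[
\PP\{\lambda_{\min}(X^TX)\le n/(2K)\}\le d\exp\{-n/(8K^3d)\}\le1/d .
\]
Outside this event, $\chi^2(\alpha_n)\le\max_ix_i^TH^{-1}x_i\le Cd/n\to0$.

Under (D2) or (D3), we have $n\sigma^2(\alpha_n)\ge c$ on $\mathcal E$. Lemma~\ref{lem:spread}, with $N=1$ and $a$ a coordinate vector, gives $\chi(\alpha_n)\le Cn^{-1/4}$ with high probability.

Under (D4), we may pass to subsequences along which $d/n$ converges. A limit below one is covered by (D3), so assume $d/n\to1$. Choose $\gamma_n\to0$ so slowly that $t=\gamma_nn\ge1$ and (A4) holds with $\gamma=\gamma_n$. Let the columns of $O\in\R^{d\times(d-1)}$ be an orthonormal basis of $\alpha_n^\perp$, and apply (F3) to $Z=W^{1/2}XO$. The unit vector $v=W^{1/2}XH^{-1}\alpha_n/\sigma(\alpha_n)$ satisfies $Z^Tv=0$. Hence $vv^T\preceq(I+ZZ^T/t)^{-1}$, and
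\[
\chi^2(\alpha_n)\le C\|v\|_\infty^2\le\frac{C}{1+\min_iq_i}.
\]
Apply (A4) to $tO\Gamma_iO^T$, which is independent of $x_i$. With high probability, $q_i\ge w_i(c_0\tau-1)$ for all $i$. It remains to prove that $\tau\to\infty$ in probability.

Independence also gives $\E(q_i/\tr\Gamma_i)\le C$. Since $\tr\Gamma_i\le\tau+1$, the average $\bar q$ of the $q_i$ is $(1+\tau)\OP(1)$. By Jensen's inequality and (F3),
\[
\frac1{1+\bar q}\le\frac{n-d+1}{n}+\gamma_n\tau\le o(1)(1+\tau).
\]
Thus $1\le\oP(1)(1+\tau)^2$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Write $\alpha=\alpha_n$. By Lemma~\ref{lem:lasso}, $\|X\hd\|_\infty=\OP(s\lambda)=\oP(1)$. Therefore $\|W^{-1}W(\hd)-I\|=\OP(s\lambda)$. Together with Lemma~\ref{lem:lindeberg}, this shows that $\hH$ is invertible with high probability and that $\widehat\sigma(\alpha)/\sigma(\alpha)=1+\OP(s\lambda)$.

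For the first term in \eqref{eq:decomp}, use Lemma~\ref{lem:series} with $\varrho=Mr$ and $M$ an arbitrarily large constant. With Lemma~\ref{lem:lasso} and \eqref{eq:basic}, this gives
\[
\alpha^T\hH^{-1}X^T\eps/\sigma(\alpha)=T^*(\alpha)+\OP(r\sqrt{s\ell})=T^*(\alpha)+\OP(\sqrt n\,r^2).
\]
For the second term, note that $\|W(\hd)^{1/2}X\hH^{-1}\alpha\|_2=\widehat\sigma(\alpha)$. The Cauchy--Schwarz inequality, \eqref{eq:psi} and Lemma~\ref{lem:fourth} give
\[
|\alpha^T\hH^{-1}X^TR|/\widehat\sigma(\alpha)\le\|W(\hd)^{-1/2}R\|_2=\OP(\kappa\sqrt n\,r^2).
\]
Since $T^*(\alpha)=\OP(1)$ and $s\lambda\le\sqrt n\,r^2$, the stated expansion follows. Lemma~\ref{lem:lindeberg} and (F4) give the normal limit.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:many}}]
Here $\kappa\le C$. Let $A$ have columns $\alpha_j$, and let $V=\sqrt nXH^{-1}A$ have columns $V_j$. By \eqref{eq:many}, $r=o\{(N/n)^{1/4}\}$. Since $z^{1/4}\sqrt{\log(e/z)}$ is bounded on $(0,1]$,
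\begin{equation}\label{eq:eta}
\eta_n:=\sqrt n\,r(r+\omega_N)=\sqrt n\,r^2+r\sqrt{N\log(en/N)}=o(\sqrt N).
\end{equation}

Fix an integer $M$ and let $\mathcal D=\{\delta:\|\delta\|_0\le Ms,\ \|\delta\|_2\le Mr\}$. By Lemma~\ref{lem:lasso}, $\limsup\PP(\hd\notin\mathcal D)$ is arbitrarily small for large $M$. It is therefore enough to argue on $\{\hd\in\mathcal D\}$, with constants depending on $M$. We also work on the events of Lemmas~\ref{lem:eigen} and~\ref{lem:fourth}, and on those of Lemma~\ref{lem:spread} for $A$ and for each of its columns. Their intersection depends only on $X$ and has high probability.

Put $\Delta(\delta)=W(\delta)-W$. Its entries are bounded. For $\delta\in\mathcal D$, its diagonal has $\ell_4$ norm at most $Cn^{1/4}r$, by \eqref{eq:psi}, Lemma~\ref{lem:fourth} and \eqref{eq:basic}. Hence, for all $\delta\in\mathcal D$,
\begin{equation}\label{eq:DV}
\|\Delta(\delta)V\|\le C(r+\omega_N),\qquad \max_j\|\Delta(\delta)V_j\|_2\le C(r+\omega_1)=o(1).
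\end{equation}
Let $f=XH^{-1}X^T\eps$. By (F1), $\E(f_i^4\mid X)\le C\|x_i\|_2^4/n^2$ on $\mathcal E$. As $\E\|x\|_2^4\le Cd^2$, we obtain $\|f\|_4=\OP(n^{-1/4}\sqrt d)$.

Write $\widehat\Delta=\Delta(\hd)$. Applying the resolvent identity twice in \eqref{eq:decomp} gives
\begin{equation}\label{eq:three}
\sqrt nA^T(\tb-\xi^0)-V^T\eps
=\sqrt nA^T\hH^{-1}X^TR+V^T\widehat\Delta X\hH^{-1}X^T\widehat\Delta f-V^T\widehat\Delta f .
\end{equation}
The first term on the right has norm at most $C\|R\|_2\le C\sqrt n\,r^2\le C\eta_n$. H\"older's inequality gives $\|\widehat\Delta f\|_2=\OP(r\sqrt d)$. By \eqref{eq:DV}, the second term thus has norm $\OP\{(r+\omega_N)r\sqrt d\}=\OP(\eta_n)$.

For the third term, take an $\ell_2$ net of $\mathcal D$ of mesh $rs/d$ on each support of size $k=\min(Ms,d)$. The union $\mathcal N\subset\mathcal D$ of these nets satisfies
\[
\log|\mathcal N|\le k\log(ed/k)+k\log(1+2Md/s)\le Cs\ell .
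\]
Let $\delta'\in\mathcal N$ approximate $\hd$ on a common support, so that $\|\hd-\delta'\|_*\le Crs/d$. Lemma~\ref{lem:fourth} gives $\Psi(\hd-\delta')\le Cnr^4(s/d)^2$. By \eqref{eq:psi} and H\"older's inequality,
\[
\|V^T\{\widehat\Delta-\Delta(\delta')\}f\|_2\le Cn^{1/4}r\sqrt{s/d}\,\|f\|_4=\OP(r\sqrt s)=\OP(\eta_n).
\]
For each $\delta\in\mathcal N$, apply (F1) to the matrix $V^T\Delta(\delta)XH^{-1}X^T$. By \eqref{eq:DV}, its Frobenius norm is $o(\sqrt N)$ and its spectral norm is at most $C(r+\omega_N)$, uniformly in $\delta$. A union bound with $t=\log|\mathcal N|+s\ell$ shows that, with high probability,
\[
\max_{\delta\in\mathcal N}\|V^T\Delta(\delta)f\|_2\le o(\sqrt N)+C(r+\omega_N)\sqrt{s\ell}\le o(\sqrt N)+C\eta_n .
\]
By \eqref{eq:eta}, the left side of \eqref{eq:three} has norm $\oP(\sqrt N)$.

For the standard errors, we have $c\le n\sigma^2(\alpha_j)\le C$. Moreover, uniformly in $j$,
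\[
n|\widehat\sigma^2(\alpha_j)-\sigma^2(\alpha_j)|=\sqrt n\,|\alpha_j^T\hH^{-1}X^T\widehat\Delta V_j|\le C\|\widehat\Delta V_j\|_2=o(1).
\]
Since $N^{-1}\sum_jT^*(\alpha_j)^2=\OP(1)$, the first assertion follows. By bounded convergence, it implies $N^{-1}\sum_j\PP\{|T(\alpha_j)-T^*(\alpha_j)|>\gamma\}\to0$ for each $\gamma>0$. Finally, Lemma~\ref{lem:spread} gives $\max_j\chi(\alpha_j)\le Cn^{-1/4}$ with high probability, and (F4) yields the second assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
We build a model in which the linear predictor takes two values and the lasso selects no covariate. The bias can then be computed exactly.

\emph{The design.} Let $h=2\bar\kappa\ge2$. Let $U=h$ with probability $1/(1+h^2)$, and $U=-1/h$ otherwise. Then
\[
\E U=0,\qquad \E U^2=1,\qquad \E U^3=h-1/h,\qquad \E U^4\le h^2 .
\]
Let $a\in\R^p$ have its first $s-1$ entries equal to $(s-1)^{-1/2}$ and the rest zero. With a vector $\zeta$ of independent signs, independent of $U$, set
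\[
\widetilde x=Ua+(I-aa^T)\zeta .
\]
Then $\E xx^T=I$ and $\|x\|_\infty\le h/\sqrt{s-1}+2\le5$. Conditioning on $U$ shows that (A4) holds, by the example in Section~3. Also,
\[
\E e^{U^2\log h/h^2}\le h/(1+h^2)+e^{\log h/h^4}\le2,
\]
so $L\le Ch/\sqrt{\log h}\le C\bar L$. With high probability $X^TX\succeq cnI$, by the Chernoff bound in the proof of Lemma~\ref{lem:lindeberg} in case (i), and by \eqref{eq:robust} in case (ii).

\emph{The coefficients.} Take $\beta_0^0=-1$ and $\beta^0=\theta a$, where $\theta=c_2\min(r,1/h)$ and $c_2$ is a small absolute constant. Then $x^T\xi^0=-1+\theta U$, and (A1)--(A3) hold with $K=5$. As $U$ has only two values, $b'(-1+\theta U)=m_0+m_1U$ exactly, with $0\le m_1\le\theta/4$. Put $w=b''(-1)$ and $w'=b'''(-1)>0$. Taylor's formula, applied to $m_0=\E b'(-1+\theta U)$ and $m_1=\E\{Ub'(-1+\theta U)\}$, gives
\[
w_*:=m_0(1-m_0)=w+\mathcal O(\theta^2),\qquad m_1=w\theta+\tfrac12w'\theta^2(h-1/h)+\mathcal O(\theta^3h^2).
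\]
Since $\theta h\le c_2$ and $c_2$ is small,
\begin{equation}\label{eq:bias}
m_1/w_*-\theta\ge ch\theta^2 .
\end{equation}

\emph{The lasso.} We have $|\E\widetilde x_jy|=m_1|a_j|\le c_2\lambda$. By Hoeffding's inequality, with high probability
\[
\max_j\Bigl|\frac1n\sum_i\widetilde x_{ij}(y_i-\bar y)\Bigr|\le c_2\lambda+C\sqrt{\log d/n}<\lambda .
\]
Thus the fit with intercept $\log\{\bar y/(1-\bar y)\}$ and zero slopes satisfies the optimality conditions. It is the unique lasso solution because $X$ has full rank. Hence $\hH=\widehat wX^TX$, where $\widehat w=\bar y(1-\bar y)=w_*+\OP(n^{-1/2})$.

\emph{The contrasts.} Let $\bar a=(0,a^T)^T$. Choose orthonormal $\alpha_1,\dots,\alpha_N$ with zero intercept entries and $\alpha_j^T\bar a=N^{-1/2}$. The residual vector of the lasso is $(m_0-\bar y)\bm1+m_1X\bar a+\eps$. With $\nu_j^2=\alpha_j^T(X^TX)^{-1}\alpha_j\le C/n$, we obtain
\[
T(\alpha_j)=\frac{\sqrt{\widehat w}\,(m_1/\widehat w-\theta)}{\sqrt N\,\nu_j}+\frac{Y_j}{\sqrt{\widehat w}},\qquad
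Y_j=\frac{\alpha_j^T(X^TX)^{-1}X^T\eps}{\nu_j},
\]
where $\E Y_j=0$ and $\E Y_j^2\le1/4$. Define
\[
\mu_n=\sqrt{n/N}\,h\theta^2=c_2^2\min\bigl\{2\bar\kappa\sqrt{n/N}\,r^2,\ \sqrt{n/N}/h\bigr\}.
\]
In case (i), $h^2\le4d=o(n)$. In case (ii), $h$ is bounded. So $\liminf\mu_n>0$ in both cases, and in particular $\sqrt n\,h\theta\to\infty$. It follows that $m_1/\widehat w-m_1/w_*=\OP(\theta/\sqrt n)=\oP(h\theta^2)$. By \eqref{eq:bias}, for any sequence $j=j_n$,
\begin{equation}\label{eq:shift}
T(\alpha_j)\ge c\mu_n+Y_j/\sqrt{w_*}+\oP(1).
\end{equation}

Suppose that $T(\alpha_{j_n})$ tends to $N(0,1)$ along a subsequence. Along a further subsequence, $Y_{j_n}/\sqrt{w_*}$ converges in law to some $Y$, and $\E Y=0$ by uniform integrability. By \eqref{eq:shift}, $N(0,1)$ would stochastically dominate $c'+Y$ for some $c'>0$. This is impossible, because $c'+Y$ has positive mean. The first assertion follows. If $N=1$ and $\bar\kappa\sqrt n\,r^2\to\infty$, then $\mu_n\to\infty$. By \eqref{eq:shift}, $T(\alpha_1)\to\infty$ in probability, which proves the second.
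\end{proof}

\end{document}
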